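\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{\bf A Rate-Optimal Robust Diagonality Test for Seemingly Unrelated Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The need for a seemingly unrelated regression model is commonly judged by testing whether the covariance matrix of its disturbances is diagonal. We determine how much correlation can be detected when $k$ of the $n$ observations are replaced by arbitrary outliers, which may depend on the data. Consider $m$ equations with normal errors and a bounded number of regressors each, and let $k+1$ be at most a small constant times $n$. Then the minimax separation rate for the sum of squared correlations is
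\[ \frac{m}{n}+\frac{km}{n^{3/2}}+\frac{k^2}{n^2}. \]
The upper and lower bounds agree up to a constant, without logarithmic factors, for every $m\geq2$ and every design. In particular, the rate for clean data is retained if and only if $k=O(\sqrt n)$. The test that attains the rate also keeps its level in finite samples for elliptical errors with diagonal scatter and for i.i.d.\ error vectors with independent coordinates, without moment conditions.
\end{abstract}

\noindent KEYWORDS: Adversarial contamination; Breusch-Pagan test; Covariance testing; Minimax separation rate

\section{Introduction}

\noindent Systems of regression equations arise whenever several firms, assets or regions are observed over the same periods. Estimating such a system by generalized least squares only pays off if the disturbances of different equations are correlated. The analysis therefore usually starts with a test for correlation. The number of equations can be large, and some of the periods can be atypical.

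The seemingly unrelated regression (SUR) model of \citet{Zellner} has $m\geq2$ equations, or blocks,
\[ y_j=X_j\beta_j+\varepsilon_j,\qquad j=1,\ldots,m, \]
with $y_j\in\R^n$ and a fixed $n\times p_j$ matrix $X_j$. We assume that $p_j\leq K$ for an integer $K\geq1$ and put no other condition on the design. The $i$th observation is the $i$th row of $(X_1,\ldots,X_m,y_1,\ldots,y_m)$. The error vectors $e_i=(\varepsilon_{i1},\ldots,\varepsilon_{im})^\top$ are independent, and in the normal model $e_i\sim\mathcal N_m(0,\Sigma)$. Let $R=(\rho_{jl})$ be the correlation matrix of $\Sigma$. We measure the deviation from diagonality by
\[ \tau^2=\norm{R-I_m}_F^2=\sum_{j\neq l}\rho_{jl}^2 . \]

The test of \citet{BP} adds up the squared correlations of the least squares residuals. For clean data, statistics of this type are well understood. \citet{CaiMa} showed that $m/n$ is the minimax rate, in squared Frobenius norm, for testing that a normal covariance matrix is the identity. See \citet{LeungDrton} for rank statistics and \citet{Hansen} for local optimality.

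Least squares residuals are not robust. Extending the S-estimators of \citet{Bilodeau}, \citet{PVA} introduced MM-estimators for the SUR model and derived a robust Breusch-Pagan test from them. Robust score tests for the same hypothesis appear in the preprint arXiv:2612.17820. Following \citet{Heritier}, Peremans and Van Aelst support their test by a bounded second-order influence function. This describes an infinitesimal amount of contamination for fixed $m$. It leaves open how many outliers a diagonality test can resist, and how much power has to be given up to resist them.

Two results come closest to this question. \citet{DK} proved that testing for an identity covariance matrix at constant Frobenius distance needs of the order of $m^2$ observations, instead of $m$, when a constant fraction of the data is contaminated. \citet{Canonne23} treated all contamination fractions $\epsilon$ for a $d$-dimensional normal \emph{mean} with known covariance. If the outliers may depend on the data, a mean of norm $\mu$ can be detected from $\sqrt d/\mu^2+d\epsilon^2/\mu^4$ observations, and this is optimal up to logarithmic factors. To our knowledge, the corresponding rate for correlations has not been determined, even up to such factors.

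We determine it up to a constant. For normal errors, bounded $K$, and $k$ outliers with $k+1$ at most a small multiple of $n$, the smallest detectable $\tau^2$ has the order
\begin{equation}\label{rate}
r(n,m,k)=\frac mn+\frac{km}{n^{3/2}}+\frac{k^2}{n^2}.
\end{equation}
No relation between $m$ and $n$ is required, and the regression coefficients and error variances are unknown. The form of~\eqref{rate} is what the result for means suggests for $d=m^2$. That result does not apply, however, because products of errors are neither normal nor independent. Moreover, bounding the effect of the $k$ most influential observations on a quadratic statistic loses a logarithmic factor, so other statistics are needed.

Section~\ref{sec:problem} formulates the testing problem. Section~\ref{sec:test} constructs the test and establishes its level. Its power and the matching lower bound are given in Section~\ref{sec:power}, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

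\section{Testing in the Presence of Outliers}\label{sec:problem}

\noindent We use the replacement model that underlies the finite-sample breakdown point.

\begin{definition}
A $k$-contamination is a possibly random mapping of the data that changes at most $k$ observations.
\end{definition}

Both responses and regressors may be changed, so vertical outliers and leverage points are covered. The choice of the observations and their new values may depend on the whole sample. Throughout, $\alpha\in(0,1/2)$ is fixed.

\begin{definition}
For a given design, the separation $\tau_*^2(n,m,k)$ is the infimum of all $t$ for which some test has the following properties in the normal model, for all regression coefficients and all $k$-contaminations. It rejects with probability at most $\alpha$ if $\Sigma$ is diagonal, and with probability at least $1-\alpha$ if $\tau^2\geq t$.
\end{definition}

Our test keeps its level under a much larger null hypothesis. It suffices that the independent error vectors satisfy one of the following conditions.
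\begin{enumerate}
\item[(N1)] The distribution of each $e_i$ is invariant under sign changes of its coordinates.
\item[(N2)] The $e_i$ are identically distributed and have independent coordinates.
\end{enumerate}
Condition (N1) contains the null hypothesis of \citet{PVA}, elliptical errors with diagonal scatter, and it allows heteroscedasticity. Condition (N2) allows skewness. Neither requires moments.

\section{A Robust Diagonality Test}\label{sec:test}

\subsection{Residual Signs}

\noindent If the nuisance parameters are estimated from the full sample, every outlier affects every residual. We therefore remove them locally.

Form $N=\lfloor n/(32K)\rfloor$ disjoint groups of $32K$ observations. Within each group, pair the observations and take the $16K$ differences. Let $y_{bj}$ and $X_{bj}$ be the differenced responses and regressors of block $j$ in group $b$, and let $M_{bj}$ project onto the orthogonal complement of the columns of $X_{bj}$. Draw independent vectors $g_b\sim\mathcal N_{16K}(0,I)$ and put
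\[ s_{bj}={\rm sign}(g_b^\top M_{bj}y_{bj}),\qquad s_b=(s_{b1},\ldots,s_{bm})^\top, \]
where zeros are replaced by independent fair signs. The vectors $s_b$ do not depend on the regression coefficients or on the scales of the blocks. A $k$-contamination changes at most $k$ of them.

Let $D=m(m-1)/2$. For $s\in\{-1,1\}^m$ write $z(s)=(s_js_l)_{j<l}\in\R^D$, and let $z_b=z(s_b)$. Define the $N\times N$ matrix $G$ by
\[ G_{ab}=\frac{\ip{z_a}{z_b}}{\sqrt{ND}}\quad(a\neq b),\qquad G_{aa}=0 . \]
We write $\E_0$ for the expectation when the sign vectors are independent and uniform on $\{-1,1\}^m$.

The Breusch-Pagan statistic of the signs is equivalent to $\sum_{a\neq b}\ip{z_a}{z_b}$, which has null mean zero and null variance $2N(N-1)D$. Although each correlation has bounded influence, this statistic is fragile. Replacing $k$ sign vectors by one fixed vector moves its mean to $k(k-1)D$. This dominates the null standard deviation once $k\geq2$ is large compared to $\sqrt{N/m}$.

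\subsection{Test Statistics}

\noindent Let $w\circ v$ denote the elementwise product, $\mathbf 1$ the vector of ones, and $\norm{\cdot}$ the Euclidean or operator norm. The tuning constants $\lambda$, $C_0$, $L$ and $\kappa$ are absolute constants, chosen in this order in the proof of Theorem~\ref{thm:power}.

\begin{definition}\label{def:stat}
For $w,v\in[0,1]^N$ let
\[ \Phi(w,v)=(w\circ v)^\top G\,(w\circ v)+\kappa\norm{\mathbf 1-w}^2-\kappa\norm{\mathbf 1-v}^2 . \]
The test statistics are
\begin{align*}
T_1&=\min_{w}\max_{v}\Phi(w,v),\\
T_2&=\min\{N-|I|:\ I\subset\{1,\ldots,N\},\ \norm{(G_{ab})_{a,b\in I}}\leq L\},\\
T_3&=\max_{u\in\R^D}\Big\{\sum_{b=1}^N\big(\sin\ip{z_b}{u}-\E_0\sin\ip{z_b}{u}\big)-\lambda\sqrt{ND}\,\norm u^2\Big\}.
\end{align*}
\end{definition}

The statistic $T_1$ is a weighted Breusch-Pagan statistic. One set of weights lowers it and the other raises it, and both pay a penalty for downweighting. The statistic $T_2$ takes over for strong correlations, and $T_3$ is used when $N$ is large compared to $D$.

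The double optimization in $T_1$ is in the spirit of the regularization of \citet{LasryLions}. Lipschitz modifications of quadratic statistics were used in private testing by \citet{Canonne20} and \citet{Narayanan}. The statistic $T_3$ is related to the characteristic function estimator of \citet{Bahmani}.

Put $\ell_1=2\kappa$, $\ell_2=1$ and $\ell_3=2$, and call $T_i$ significant if
\begin{equation}\label{crit}
T_i>\E_0T_i+\ell_i\Big(k+\sqrt{\tfrac12N\log(2/\alpha)}\Big).
\end{equation}
If $N\leq C_0D$, the test rejects when $T_1$ or $T_2$ is significant. If $N>C_0D$, it rejects when $T_3$ is significant. The null means in~\eqref{crit} depend only on $N$ and $m$.

\begin{theorem}\label{thm:level}
Let $n\geq32K$ and assume (N1) or (N2). For every design, all regression coefficients and every $k$-contamination, the test rejects with probability at most $\alpha$.
\end{theorem}

\section{Power and Optimality}\label{sec:power}

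\noindent The next theorem is our main result.

\begin{theorem}\label{thm:power}
There is a constant $C$, depending only on $\alpha$ and $K$, with the following property. Let the errors be normal, $m\geq2$, $n\geq C(k+1)$ and $\tau^2\geq C\,r(n,m,k)$. Then, for every design, all regression coefficients and every $k$-contamination, the test rejects with probability at least $1-\alpha$.
\end{theorem}

The difficulty is that the null means are not known explicitly, while the shift that must be detected can be of much smaller order than the available bounds on them. We compare the statistics directly, through a coupling of a null sample with a correlated sample. The weights that are optimal for the null sample could in principle hide the signal. To exclude this, we apply a random signed permutation to the blocks. It leaves the statistics unchanged, but it makes the signal in any single group independent of the entire null sample.

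No test has a better rate.

\begin{theorem}\label{thm:lower}
Let $m\geq2$ and $0\leq k\leq n$, and consider the normal model with any design and zero regression coefficients. Suppose that a test rejects with probability at most $\alpha$ for clean data with $\Sigma=I_m$. Then there are a correlation matrix $\Sigma$ with
\[ \tau^2\geq\tfrac13(\tfrac12-\alpha)^2\,r(n,m,k) \]
and a $k$-contamination of the responses under which it rejects with probability at most $1/2$.
\end{theorem}

The proof combines a chi-squared calculation with the transportation inequality of \citet{Marton}. Couplings play a similar role in the lower bounds for private tests of \citet{Acharya}.

Together, the three theorems show that
\[ c\,r(n,m,k)\leq\tau_*^2(n,m,k)\leq C\,r(n,m,k)\qquad\text{for } n\geq C(k+1), \]
with positive constants that depend only on $\alpha$ and $K$. Table~\ref{tab} lists the resulting regimes.

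\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\begin{center}
\begin{tabular}{lc}
\hline
\textbf{Number of outliers}&\textbf{Order of $\tau_*^2$}\\
\hline
$k\leq\sqrt n$&$m/n$\\
$\sqrt n\leq k\leq m\sqrt n$&$km/n^{3/2}$\\
$k\geq m\sqrt n$&$k^2/n^2$\\
\hline
\end{tabular}
\end{center}
\caption{Minimax separation for normal errors, bounded $K$ and $n\geq C(k+1)$.}\label{tab}
\end{table}

Hence, protection against $\sqrt n$ outliers costs only a constant factor, whatever the number of blocks. Protection against a larger order always changes the rate. Equivalently, suppose that a small fraction $\epsilon$ of the observations is contaminated and that $\tau\leq1$ exceeds a large multiple of $\epsilon$. Then the required sample size has the order $m/\tau^2+\epsilon^2m^2/\tau^4$. This connects the order $m$ for clean data with the order $m^2$ that \citet{DK} found for constant $\epsilon$ and $\tau$.

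\section{Conclusion}\label{sec:concl}

\noindent For SUR models with normal errors and a bounded number of regressors per block, we have found the minimax rate for testing diagonality when up to a small fixed fraction of the observations is replaced. The rate holds for any number of blocks, and it is attained by a test whose level does not rely on normality.

The results concern rates. We have not evaluated the constants, and we do not give a polynomial-time algorithm for the statistics in Definition~\ref{def:stat}. The optimal dependence on $K$ and the case of contamination fractions close to one half remain open.

\section*{Appendix}

\noindent\textbf{Notation and tools.} We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, which may change from line to line. Under the assumptions $N\leq C_0D$ or $\tau^2\leq C_1m/\sqrt N$ it may depend on $C_0$ or $C_1$, respectively. It does not depend on $\lambda$ or $\kappa$ until these have been fixed. An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-q})$ for every $q$, uniformly in the other parameters. Let $\omega\in\R^D$ be the unit vector in the direction of $(\rho_{jl})_{j<l}$, and let $\eta=\tau/\sqrt m$.

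For uniform $s$, the vector $z(s)$ has mean zero and identity covariance. By Bonami's inequality, the $L^q$ norm of $\ip{z(s)}{u}$ is at most $(q-1)\norm u$ for $q\geq2$. We refer to \citet{BLM} and \citet{LT} for this inequality and for the bounded differences, symmetrization and contraction inequalities.

We also use two bounds for independent random vectors $v_1,\ldots,v_N$ in $\R^d$.
\begin{enumerate}
\item[(M1)] Let $J\geq\max(N,d)$. If $\norm{v_b}\leq\psi\sqrt J$, and $\ip{v_b}{u}$ has subexponential norm at most $\psi$ for all unit vectors $u$, then $\norm{\sum v_bv_b^\top}\lesssim\psi^2J$ with probability at least $1-2\exp(-c\sqrt J)$. This is Theorem~1 of \citet{ALPT}, after padding with zeros.
\item[(M2)] If $\norm{\sum\E v_bv_b^\top}\leq\mu$ and $\norm{v_b}^2\lesssim\mu N^{-1/10}$, then $\norm{\sum v_bv_b^\top}\leq3\mu$ with overwhelming probability. This follows from the matrix Chernoff bound in Theorem~7.2.1 of \citet{Tropp}. Indeed, raising the largest eigenvalue of the mean to $\mu$ gives an upper bound with intrinsic dimension $O(N)$.
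\end{enumerate}
By truncation, both conclusions hold with overwhelming probability if the bounds on $\norm{v_b}$ do.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:level}}]
Under (N1) or (N2), the law of the differenced error matrix of a group is invariant under a sign change of any column. The clean vectors $s_b$ are therefore independent and uniform.

Changing one vector $s_a$ changes $T_i$ by at most $\ell_i$. This is clear for $T_2$ and $T_3$. Let $T_1^{(a)}$ be the value of $T_1$ after deleting row and column $a$ of $G$. The choice $w_a=0$ gives $T_1\leq T_1^{(a)}+\kappa$, and the choice $v_a=0$ gives $T_1\geq T_1^{(a)}-\kappa$. Since $T_1^{(a)}$ does not depend on $s_a$, the claim follows.

Contamination thus changes $T_i$ by at most $\ell_ik$. By the bounded differences inequality, each statistic is significant with probability at most $\alpha/2$.
\end{proof}

The proof of Theorem~\ref{thm:power} uses five lemmas. The first bounds moments of the signs of a normal vector.

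\begin{lemma}\label{lem:signs}
Let $\xi\in\R^m$ be centered normal with unit variances and covariance $I+\Delta$, where $\norm\Delta_F\leq\tau$. Let $s={\rm sign}(\xi)$ and $z=z(s)$. Then
\[ \sum_{j,l,j',l'\text{ distinct}}(\E s_js_ls_{j'}s_{l'})^2\lesssim\tau^4,\qquad
\norm{\E zz^\top}\lesssim1+\tau^2,\qquad\norm{\E zz^\top}_F\lesssim m+\tau^2 . \]
\end{lemma}

\begin{proof}
Label four distinct indices $1,\ldots,4$, with correlations $r_{jl}$, and put $\mu=\E s_1s_2s_3s_4$.

Suppose first that all $|r_{jl}|<1/8$. The integral defining $\mu$ is analytic on the complex polydisc $|r_{jl}|<1/4$. Since $\mu$ changes sign with each $\xi_j$, every index occurs an odd number of times in each monomial of its power series. Up to relabeling, each monomial is therefore divisible by $r_{12}r_{34}$ or by $r_{12}r_{13}r_{14}$. So these quadruples contribute at most a constant times $\tau^4+\sum_j(\Delta^2)_{jj}^3$.

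Let $V$ follow the spectral measure of $\Delta$ at the $j$th basis vector. Then $V\geq-1$ and $\E V=0$, so $\E|V|\leq2$. H\"older's inequality gives $(\E V^2)^3\leq4\E V^4$. Hence $\sum_j(\Delta^2)_{jj}^3\leq4\,{\rm tr}\,\Delta^4\leq4\tau^4$.

For the other quadruples, let $\nu_l$ be the standard deviation of the projection of $\xi_l$ on the span of $\xi_1$ and $\xi_2$. We claim that
\begin{equation}\label{four}
|\mu|\lesssim|r_{34}|+\nu_3\nu_4 .
\end{equation}
If $\nu_3,\nu_4<1/4$, condition on $(\xi_1,\xi_2)$. The conditional covariance of $s_3$ and $s_4$ is bounded in absolute value by the conditional correlation of $\xi_3$ and $\xi_4$, which is $O(|r_{34}|+\nu_3\nu_4)$. The conditional mean of $s_l$ has $L^2$ norm $O(\nu_l)$. This gives~\eqref{four}.

If, say, $\nu_3\geq1/4$, we use the identity of \citet{Plackett}, which yields $|\partial\mu/\partial r_{jl}|\leq(2/\pi)(1-r_{jl}^2)^{-1/2}$. Scaling the correlations of $\xi_4$ down to zero gives $|\mu|\leq|r_{14}|+|r_{24}|+|r_{34}|\leq2\nu_4+|r_{34}|$, and singular cases follow by continuity. This proves~\eqref{four}.

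Now $\sum_l\nu_l^2\leq2\norm{I+\Delta}\leq2(1+\tau)$. At most $64\tau^2$ pairs have $|r_{12}|\geq1/8$, and there are none if $\tau<1/8$. By~\eqref{four}, the quadruples containing a given such pair contribute $O(\tau^2)$. The first bound follows.

Finally, write $\E zz^\top=I+\Xi_1+\Xi_2$, where $\Xi_1$ contains the entries for pairs with one common index and $\Xi_2$ those for disjoint pairs. We have shown that $\norm{\Xi_2}_F\lesssim\tau^2$. Since $|\E s_ls_{l'}|\leq|\Delta_{ll'}|$, we also have $\norm{\Xi_1}\leq2\tau$ and $\norm{\Xi_1}_F\leq\sqrt m\,\tau$.
\end{proof}

\begin{lemma}\label{lem:couple}
In the normal model there are independent pairs $(\tilde s_b^0,\tilde s_b^1)$, $b\leq N$, where $\tilde s_b^0$ is uniform and $\tilde s_b^1$ has the law of the clean vector $s_b$, with the following properties. Put $\tilde z_b^i=z(\tilde s_b^i)$ and $\tilde d_b=\tilde z_b^1-\tilde z_b^0$, and let $f_b$ be the number of coordinates in which the two sign vectors differ.
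\begin{enumerate}
\item[(a)] $\tau/5\leq\E\ip{\tilde z_b^1}{\omega}\leq\tau$, and $\tilde z_b^1$ satisfies the two norm bounds of Lemma~\ref{lem:signs}.
\item[(b)] $\E f_b\leq m\eta$ and $\norm{\tilde d_b}^2\leq4mf_b$, so that $\E\norm{\tilde d_b}^2\lesssim D\eta$.
\item[(c)] $\norm{\E\tilde d_b\tilde d_b^\top}_F\lesssim1+\sqrt m\,\tau+\tau^2$.
\item[(d)] If $\tau\leq1/2$, then $\E[f_b|\ip{\tilde z_b^1}{\omega}|]\lesssim\sqrt m\,\tau$, and every function $\varphi$ satisfies
\[ |\E\varphi(\tilde s_b^1)-\E\varphi(\tilde s_b^0)|\lesssim\tau\,(\E\varphi(\tilde s_b^0)^2)^{1/2}. \]
\item[(e)] If $N\leq C_0D$ and $\tau^2\leq C_1m/\sqrt N$, then $f_b\lesssim mN^{-1/8}$ with overwhelming probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the tildes and the index $b$. Given $g$, the clean vector consists of the signs of a normal vector with correlation matrix $R_g=(\rho_{jl}c_{jl})$. Here $c_{jl}$ is the cosine of the angle between $M_jg$ and $M_lg$. Take $\xi^0\sim\mathcal N_m(0,I)$ independent of $g$, and put $\xi^1=R_g^{1/2}\xi^0$ and $s^i={\rm sign}(\xi^i)$. Note that $\norm{R_g^{1/2}-I}_F\leq\norm{R_g-I}_F\leq\tau$. By convexity, it suffices to prove the upper bounds conditionally on $g$.

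(a) Let $g'$ be the projection of $g$ on the intersection of the ranges of $M_j$ and $M_l$, and let $\phi$ be the angle between $g$ and $g'$. Both $M_jg$ and $M_lg$ make an angle of at most $\phi$ with $g'$. The intersection has codimension at most $2K$, so $\E(1-c_{jl})\leq2\E\sin^2\phi\leq1/4$.

For $\rho\in[0,1]$ and $|c|\leq1$ we have $\arcsin(\rho c)\geq\rho\{1-\pi(1-c)/2\}$. Therefore $\E s_j^1s_l^1=(2/\pi)\E\arcsin(\rho_{jl}c_{jl})$ equals $\rho_{jl}$ times a factor in $[1/3,1]$. Since $(\rho_{jl})_{j<l}$ has norm $\tau/\sqrt2$, this and Lemma~\ref{lem:signs} prove (a).

(b) Let $F_j$ be the indicator of $s_j^0\neq s_j^1$. Its mean is the angle between $\xi_j^0$ and $\xi_j^1$ in $L^2$, divided by $\pi$. This is at most their $L^2$ distance. Hence $\sum_j(\E F_j)^2\leq\tau^2$ and $\E f\leq\sqrt m\,\tau$. Also $\norm d^2=4f(m-f)$.

(c) The diagonal entries of $\E dd^\top$ are at most $4(\E F_j+\E F_l)$, so their squares sum to $O(m\tau^2)$. Every other entry is a signed sum of four moments $\E s_j^is_l^is_{j'}^{i'}s_{l'}^{i'}$ with $i,i'\in\{0,1\}$.

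For each $\iota\in\{0,1\}^m$, Lemma~\ref{lem:signs} applies to $(\xi_j^{\iota_j})_j$ with $2\tau$ in place of $\tau$. Averaging over $\iota$ shows that disjoint pairs contribute $O(\tau^4)$ to the squared Frobenius norm.

If $j=j'$, the moment is $\E s_l^is_{l'}^{i'}$, minus $2\E F_js_l^is_{l'}^{i'}$ when $i\neq i'$. The first terms contribute $O(m\tau^2)$. For the second, use $\norm{\E F_jz}^2\leq\norm{\E zz^\top}\,\E F_j$ for each $\iota$ and average again. They contribute $O((1+\tau^2)\sqrt m\,\tau)$. The total is $O(1+m\tau^2+\tau^4)$.

(d) The chi-squared divergence of $\mathcal N(0,R_g)$ from $\mathcal N(0,I)$ is $\det(I-(R_g-I)^2)^{-1/2}-1\lesssim\tau^2$. This gives the second claim.

For the first, write $\xi_j^0=(R_g^{-1/2})_{jj}\xi_j^1+\xi_j'$, where $\xi_j'$ is linear in the other coordinates of $\xi^1$. The eigenvalues of $R_g$ lie in $[1/2,3/2]$. Hence $\sum_j\E\xi_j'^2\lesssim\tau^2$, and $F_j=1$ implies $|\xi_j^1|\leq2|\xi_j'|$. Given the other coordinates, this event has probability $O(|\xi_j'|)$.

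Next, $\ip{z^1}{\omega}=A+s_j^1A'$, where $A$ and $A'$ depend only on the other coordinates. Both have bounded $L^2$ norms by Lemma~\ref{lem:signs}. So $\E[F_j|\ip{z^1}{\omega}|]\lesssim(\E\xi_j'^2)^{1/2}$, and we sum over $j$.

(e) For $t=N^{-1/8}$ we have $f\leq\#\{j:|\xi_j^0|\leq t\}+\norm{\xi^1-\xi^0}^2/t^2$. Since $mt\gtrsim N^{3/8}$, the first term is at most $2mt$ with overwhelming probability. Gaussian concentration gives $\norm{\xi^1-\xi^0}^2\leq\tau^2N^{1/8}$ with overwhelming probability, and then the second term is at most $C_1mt$.
\end{proof}

Now let $\gamma$ be a uniform signed permutation of the $m$ coordinates, independent of these pairs. It acts orthogonally on $\R^D$ by $\gamma z(s)=z(\gamma s)$. Put
\[ s_b^i=\gamma\tilde s_b^i,\qquad z_b^i=z(s_b^i),\qquad d_b=z_b^1-z_b^0 . \]
Let $S^i$, $Z$ and $W$ be the matrices with rows $s_b^i$, $z_b^0$ and $d_b$, respectively. The three statistics are invariant under $\gamma$. The shift in their mean on clean data is therefore
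\[ \Gamma_i:=\E T_i-\E_0T_i=\E[T_i(S^1)-T_i(S^0)] . \]
For $u\in\R^D$, let $U$ be the corresponding symmetric $m\times m$ matrix with zero diagonal, and define
\[ V_b(u)^2=\ip{z_b^0}{u}^2+\norm{Us_b^0}^2+\norm u^2 . \]

\begin{lemma}\label{lem:mask}
The sample $S^0$ is independent of $\gamma$. For each single $b$, it is also independent of $(\tilde s_b^0,\tilde s_b^1)$. If $u$ is any function of $S^0$, then
\[ |\E[\ip{d_b}{u}\mid S^0]|\lesssim\eta V_b(u),\qquad\E[\ip{d_b}{u}^2\mid S^0]\lesssim\eta V_b(u)^2 . \]
If $\tau\leq1/2$, then also $\E[\,|\ip{d_b}{u}\ip{\tilde z_b^1}{\omega}|\mid S^0]\lesssim\tau V_b(u)$.
\end{lemma}

\begin{proof}
Given $\gamma$, the matrix $S^0$ is uniform. Next, condition on $(\tilde s_b^0,\tilde s_b^1)$ and on the permutation part of $\gamma$. The signs of $\gamma$ make $s_b^0$ uniform, and given these signs the other rows are uniform. This proves both independence claims. It also shows that, given $S^0$ and $(\tilde s_b^0,\tilde s_b^1)$, the set $J$ on which $s_b^0$ and $s_b^1$ differ is a uniform subset of size $f_b$.

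Put $A_{jl}=u_{jl}s_{bj}^0s_{bl}^0$. Then $\ip{d_b}{u}$ is $-2$ times the sum of $A_{jl}$ over the pairs separated by $J$. All pairs are separated with the same probability, which is at most $2f_b/m$. With Lemma~\ref{lem:couple}(b) this gives the first bound.

The probability that two pairs are both separated is at most $2f_b/m$. It depends only on whether they are equal, overlap in one index, or are disjoint. The products $A_{jl}A_{j'l'}$ sum to $\norm u^2$ over the first class, to $\norm{Us_b^0}^2-2\norm u^2$ over the second, and to $\ip{z_b^0}{u}^2$ over all three. So the conditional second moment is $O(f_bV_b(u)^2/m)$, which gives the second bound. The last bound follows from $\sqrt{f_b}\leq f_b$ and Lemma~\ref{lem:couple}(d).
\end{proof}

Let $G^i$ be the matrix $G$ for the sample $S^i$. Define $B_{ab}=\ip{z_a^0}{d_b}/\sqrt{ND}$ for $a\neq b$, and $B_{aa}=0$.

\begin{lemma}\label{lem:norms}
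The following bounds hold with overwhelming probability.
\begin{enumerate}
\item[(a)] $\norm Z^2\lesssim N+D$ and $\norm{S^0}^2\lesssim N+m$.
\item[(b)] If $N\leq C_0D$, then $\norm{G^0}\leq L$ for a constant $L$ that depends only on $C_0$.
\item[(c)] If also $\tau^2\leq C_1m/\sqrt N$, then $\norm W^2\lesssim D$ and $\norm B\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (M1) and Bonami's inequality.

A matrix $M$ with zero diagonal is four times the average, over all $A\subset\{1,\ldots,N\}$, of its restrictions $M_A$ to $A\times A^c$. Suppose that $\E\norm M_F^2\lesssim N$ and that each $\norm{M_A}\leq C$ with overwhelming probability. Then $\E(\norm{M_A}-C)_+=O(N^{-q})$ for all $q$, so $\norm M\leq4C+1$ with overwhelming probability. It thus suffices to treat $G_A^0$ and $B_A$. We condition on the groups in $A^c$, which makes the rows independent.

(b) When the bound (a) holds for the groups in $A^c$, the rows of $\sqrt NG_A^0$ have marginals with bounded subexponential norm. Given $s_a^0$, the entries of row $a$ are independent, with unit second moment and bounded moments of every order. So all rows have squared norm at most $2N$ with overwhelming probability. Now apply (M1) with $J=N$.

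(c) All inner products are invariant under $\gamma$, so we may ignore it. By Lemma~\ref{lem:couple}, $\norm{\sum\E d_bd_b^\top}\lesssim N(1+\tau^2)\lesssim D$, and $\norm{d_b}^2\lesssim DN^{-1/8}$ with overwhelming probability. Hence (M2) gives $\norm W^2\lesssim D$.

When these bounds hold for the groups in $A^c$, the conditional second moment matrices of the rows of $B_A$ have a sum of norm $O(1)$. By Bonami's inequality, these rows have squared norm $O(N^{1/100-1/8})$ with overwhelming probability. Apply (M2) once more.
\end{proof}

\begin{lemma}\label{lem:psd}
Let $v_1,\ldots,v_N$ be independent bounded vectors in $\R^D$ and let $\Omega=N^{-1}\sum\E v_bv_b^\top$. Then
\[ \E\sup_{x\in[0,1]^N}\Big\{\Big(\sum_bx_b\ip{v_b}{\omega}\Big)^2-\sum_{a\neq b}x_ax_b\ip{v_a}{v_b}\Big\}\lesssim N^{3/2}\norm\Omega_F . \]
\end{lemma}

\begin{proof}
Let $\Pi$ project on the span of $\omega$ and the eigenvectors of $\Omega$ with eigenvalue above $\norm\Omega_F/\sqrt N$. Its rank is at most $N+1$. With $\Pi v_b$ in place of $v_b$, the supremum is at most $\sum\norm{\Pi v_b}^2$, whose mean is at most $N\sqrt{N+1}\,\norm\Omega_F$.

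It remains to bound $\E\sup_x|\sum_{a\neq b}x_ax_b\ip{v_a'}{v_b'}|$ for $v_b'=(I-\Pi)v_b$. The corresponding matrix $\Omega'$ satisfies $\norm{\Omega'}\leq\norm\Omega_F/\sqrt N$ and $\norm{\Omega'}_F\leq\norm\Omega_F$. For an index set $A$ and a fixed bounded set $\mathcal U$, symmetrization and contraction give
\begin{equation}\label{contr}
\E\sup_{u\in\mathcal U}\sum_{a\in A}|\ip{v_a'}{u}|\leq N\sup_{u\in\mathcal U}\norm{\Omega'^{1/2}u}+2\E\sup_{u\in\mathcal U}\sum_{a\in A}\sigma_a\ip{v_a'}{u},
\end{equation}
where the $\sigma_a$ are independent fair signs.

As in Lemma~\ref{lem:norms}, it suffices to consider the sum over $A\times A^c$. Apply~\eqref{contr} conditionally, with $\mathcal U=\{\sum_{b\in A^c}x_bv_b':|x_b|\leq1\}$. By the Cauchy-Schwarz inequality, the last term has mean at most $2N^{3/2}\norm{\Omega'}_F$. For the first term, a second use of~\eqref{contr} gives
\[ \E\sup_{u\in\mathcal U}\norm{\Omega'^{1/2}u}=\E\sup_{\norm y\leq1}\sum_{b\in A^c}|\ip{v_b'}{\Omega'^{1/2}y}|\leq N\norm{\Omega'}+2\sqrt N\norm{\Omega'}_F . \]
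This is at most $3\sqrt N\norm\Omega_F$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:power}}]
We show that, for $N$ above an absolute constant, one of the statistics used by the test satisfies
\begin{equation}\label{gap}
\Gamma_i\geq c\min\Big(\frac{N^{3/2}\tau^2}{m},\,N\tau,\,N\Big)-C\sqrt N
\end{equation}
with absolute constants. Under the assumptions of the theorem, $\Gamma_i$ then exceeds twice the margin in~\eqref{crit}. The theorem follows from the bounded differences inequality, as in Theorem~\ref{thm:level}. Error terms of order $N\eta$ are harmless in~\eqref{gap}, because $N\eta$ is the geometric mean of $N^{3/2}\tau^2/m$ and $\sqrt N$.

\medskip\noindent\emph{Case 1: $N>C_0D$.}
For $\varphi\in\{\sin,\cos\}$ put
\[ \nu_\varphi(u)=\sum_b\{\varphi(\ip{z_b^0}{u})-\E\varphi(\ip{z_b^0}{u})\},\qquad
M_\varphi=\sup_u\Big\{\frac{|\nu_\varphi(u)|}{\sqrt{ND}}-\norm u^2\Big\}. \]
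Symmetrization and contraction give $\E\sup_{\norm u\leq r}\nu_\varphi(u)^4\lesssim r^4(ND)^2$. A union bound over the radii $2^i\sqrt y$ yields ${\rm P}(M_\varphi>y)\lesssim y^{-2}$ for $y\geq1$. Hence $\E M_\varphi\lesssim1$.

Let $\lambda\geq2$ and let $u_0$ attain $T_3(S^0)$. Since $T_3\geq0$, we have $(\lambda-1)\norm{u_0}^2\leq M_{\sin}$. It follows that
\begin{equation}\label{u0}
\E\norm{u_0}^2\lesssim\frac1\lambda,\qquad\E|\nu_\varphi(u_0)|+\E_0T_3\lesssim\sqrt{ND},\qquad\E\sum_bV_b(u_0)^2\lesssim\frac N\lambda+1 .
\end{equation}
The last bound uses Lemma~\ref{lem:norms}(a), and $\norm{u_0}^2\leq N$ on its exceptional event.

Put $\zeta_b=\ip{\tilde z_b^1}{\omega}$, and let $\zeta=\ip{z(s)}{\omega}$ for uniform $s$. We first treat large $\tau$ by evaluating the objective at $t\omega$. This gives
\begin{equation}\label{direct}
\Gamma_3\geq\sum_b(\E\sin t\zeta_b-\E\sin t\zeta)-(\lambda t^2+C)\sqrt{ND}.
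\end{equation}
Let $t_0$ be a small absolute constant. If $\tau>1/2$, take $t=t_0/\tau$. By $|\sin y-y|\leq y^2$ and Lemma~\ref{lem:couple}(a), each summand is at least $t_0/10$. So $\Gamma_3\gtrsim N$ if $C_0$ is large in terms of $\lambda$.

If $\tau\leq1/2$, Lemma~\ref{lem:couple}(d) gives
\begin{equation}\label{trig}
\E\sin t\zeta_b=\E\sin t\zeta+t\E\zeta_b+O(t^2\tau),\qquad\E\cos t\zeta_b=\E\cos t\zeta+O(t^2\tau).
\end{equation}
Then~\eqref{direct} with $t=t_0$ shows that $\Gamma_3\gtrsim N\tau$ for $\tau\geq C_2\sqrt{D/N}$, where $C_2$ depends on $\lambda$.

There remains $\tau\leq\min(1/2,C_2\sqrt{D/N})$. We evaluate the objective for $S^1$ at $u_0+t\gamma\omega$, with $0<t\leq t_0$, and take expectations given $S^0$.

Since $\E\gamma\omega=0$, the penalty increases by $\lambda\sqrt{ND}\,t^2$. For uniform $s$, the variable $\ip{z(s)}{\gamma\omega}$ is independent of $s$ and has the law of $\zeta$. The centering term therefore becomes the null mean of $\sum_b\sin(\ip{z_b}{u}+t\zeta)$ at $u=u_0$, with $\zeta$ independent.

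The $b$th random term is $\sin(h_b+\ip{d_b}{u_0}+t\zeta_b)$, where $h_b=\ip{z_b^0}{u_0}$. We have
\[ \sin(h+y+y')\geq\sin(h+y')+y\cos h-y^2/2-|yy'| . \]
By Lemma~\ref{lem:mask}, the conditional mean of this term is at least
\[ \sin h_b\,\E\cos t\zeta_b+\cos h_b\,\E\sin t\zeta_b-C\eta(V_b+V_b^2)-Ct\tau V_b, \]
with $V_b=V_b(u_0)$. Now use~\eqref{trig} and $|\E\sin t\zeta|+|\E\cos t\zeta-1|\lesssim t^2$. We obtain
\begin{align*}
\E[T_3(S^1)\mid S^0]-T_3(S^0)\geq{}&t\sum_b\cos h_b\,\E\zeta_b-CNt^2\tau-\lambda\sqrt{ND}\,t^2\\
&-Ct^2\sum_\varphi|\nu_\varphi(u_0)|-C\sum_b\{\eta(V_b+V_b^2)+t\tau V_b\}.
\end{align*}
The first sum is at least $N\tau/5-\tau\sum V_b^2/2$. By~\eqref{u0}, for large $\lambda$ and $N$ and small $t_0$,
\[ \Gamma_3\geq Nt\tau/10-C\lambda\sqrt{ND}\,t^2-CN\eta . \]
Take $t=c'\tau\sqrt{N/D}$, with $c'$ small in terms of $\lambda$ and $C_2$. Then $t\leq t_0$ and~\eqref{gap} holds. This fixes $\lambda$ and $C_0$, and $L$ is taken from Lemma~\ref{lem:norms}(b).

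\medskip\noindent\emph{Case 2: $N\leq C_0D$ and $\tau^2>C_1m/\sqrt N$.}
Lemma~\ref{lem:norms}(b) gives $\E_0T_2\leq1$ for large $N$. If $C_1$ is large, then $\tau\geq1$ and $\E\zeta_b^2\lesssim\tau^2$. Apply Lemma~\ref{lem:psd} to $v_b=\tilde z_b^1$. By the inequalities of Chebyshev and Markov, the following hold together with probability at least $1/2$: $\sum\zeta_b\geq N\tau/6$, $\sum\zeta_b^2\lesssim N\tau^2$, and the supremum in that lemma is $O(N^{3/2}(m+\tau^2))$.

On this event, $\sum_{b\in I}\zeta_b\geq N\tau/7$ for all sets $I$ with $|I|\geq(1-c_0)N$, where $c_0$ is a small constant. For these sets,
\[ \norm{(G^1_{ab})_{a,b\in I}}\geq\frac1N\sum_{a,b\in I}G^1_{ab}\geq\frac{\sqrt N\tau^2/49-C(m+\tau^2)}{\sqrt D}>L \]
if $C_1$ and $N$ are large. Hence $\Gamma_2\geq c_0N/2-1$. This fixes $C_1$.

\medskip\noindent\emph{Case 3: $N\leq C_0D$ and $\tau^2\leq C_1m/\sqrt N$.}
Let $\mathcal G$ be the event on which all bounds of Lemma~\ref{lem:norms} hold. We take $\kappa$ large in terms of $C_0$ and $C_1$. Write $\Phi^i$ for the function $\Phi$ built from $G^i$.

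If $\norm{G^0}\leq L$, then $\Phi^0$ is strongly convex in $w$ and strongly concave in $v$, with modulus $2(\kappa-L)$. Let $(w,v)$ be its saddle point and put $x=w\circ v$. The optimality conditions show that $1-w_b$ and $1-v_b$ are at most $|(G^0x)_b|/\kappa$. So $\norm{\mathbf 1-x}\leq2L\sqrt N/\kappa$ and $\sum x_b\geq N/2$. If $\norm{G^0}>L$, put $x=\mathbf 1$. In both cases $x$ is a function of $S^0$.

On $\mathcal G$, let $w'$ minimize $\Phi^1(\cdot,v)$ and put $x'=w'\circ v$. Outside $\mathcal G$, put $x'=x$. Let
\[ \delta=x'-x,\qquad Q=\sum_{a\neq b}x_a'x_b'\ip{d_a}{d_b}. \]
On $\mathcal G$ we have
\[ T_1(S^1)\geq\Phi^1(w',v)=\Phi^0(w',v)+2x'^\top Bx'+Q/\sqrt{ND}, \]
and $\Phi^0(w',v)\geq T_1(S^0)+(\kappa-L)\norm\delta^2$. Expand $x'^\top Bx'$ around $x$ and use $\norm B\lesssim1$. This gives
\begin{equation}\label{main}
T_1(S^1)-T_1(S^0)\geq\frac\kappa2\norm\delta^2+\frac Q{\sqrt{ND}}+2x^\top Bx-\frac8\kappa\big(\norm{B^\top x}^2+\norm{Bx}^2\big).
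\end{equation}
We have $|T_1|\leq\kappa N$. By Bonami's inequality and Lemma~\ref{lem:couple}(c), the terms on the right have second moments bounded by a power of $N$. So for large $N$ the exceptional events of Lemma~\ref{lem:norms} contribute $O(1)$ to the expectations below.

\smallskip\emph{The terms $x^\top Bx$ and $\norm{B^\top x}^2$.}
We have $(B^\top x)_b=\ip{d_b}{u_b}$, where $u_b=\sum_{a\neq b}x_az_a^0/\sqrt{ND}$ is a function of $S^0$. We claim that $\E\sum_bV_b(u_b)^2\lesssim N$. On $\mathcal G$ we have $\ip{z_b^0}{u_b}=(G^0x)_b$ and $\norm{u_b}\lesssim1$, which bounds two of the three parts of $V_b(u_b)^2$. The third involves
\[ U_b=\sum_{a\neq b}x_a(s_a^0s_a^{0\top}-I)/\sqrt{ND}. \]
If $N\geq m$, let $U$ be the same sum over all $a$. Then $\sum_b\norm{Us_b^0}^2\leq\norm U_F^2\norm{S^0}^2\lesssim N$ and $\norm{(U-U_b)s_b^0}^2\lesssim m/N\leq1$. If $N<m$, then
\[ \norm{U_bs_b^0}^2\lesssim\Big(m\sum_{a\neq b}\ip{s_a^0}{s_b^0}^2+N^2m\Big)\Big/(ND), \]
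and the right side has bounded mean. This proves the claim. Lemma~\ref{lem:mask} now gives
\begin{equation}\label{BT}
|\E x^\top Bx|+\E\norm{B^\top x}^2\lesssim N\eta+1 .
\end{equation}

\smallskip\emph{The term $\norm{Bx}^2$.}
Define $x^{(a)}$ in the same way as $x$, after deleting row and column $a$ of $G^0$, and put $x_a^{(a)}=0$. On $\mathcal G$, the coordinates of $(w,v)$ other than $a$ form a saddle point of the reduced objective plus $2x_a\sum_bG_{ab}^0w_bv_b$. The gradient of this added term has norm at most $3L$. By strong convexity and concavity, it moves the saddle point by at most $3L/(2(\kappa-L))$. Hence $\sum_{b\neq a}(x_b-x_b^{(a)})^2\leq1$, and
\[ (Bx)_a^2\leq2(Bx^{(a)})_a^2+2\sum_bB_{ab}^2 . \]
The last sum has mean $O(\eta)$ by Lemma~\ref{lem:couple}(b). The vector $z_a^0$ is independent of $x^{(a)}$ and $(d_b)_{b\neq a}$, so $\E(Bx^{(a)})_a^2=\E\norm{W^\top x^{(a)}}^2/(ND)$. On $\mathcal G$,
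\[ \norm{W^\top x^{(a)}}\leq\norm{W^\top x'}+\norm W\norm\delta+2\norm W_F,\qquad\norm{W^\top x'}^2\leq Q+\norm W_F^2 . \]
Since $\norm W^2\lesssim D$ on $\mathcal G$ and $\E\norm W_F^2\lesssim ND\eta$, summing over $a$ gives
\begin{equation}\label{Bx}
\E\norm{Bx}^2\leq6\,\E Q/D+C(\E\norm\delta^2+N\eta+1).
\end{equation}

\smallskip\emph{The term $Q$.}
Let $\theta=1-48\sqrt{N/D}/\kappa$, which lies in $[1/2,1]$ for large $\kappa$. By~\eqref{main}--\eqref{Bx},
\[ \Gamma_1\geq\frac\kappa4\E\norm\delta^2+\frac{\theta\,\E Q}{\sqrt{ND}}-C(N\eta+1). \]
Let $y$ be the vector with entries $y_b=\ip{\tilde d_b}{\omega}$. Apply Lemma~\ref{lem:psd} to $v_b=\tilde d_b$. By Lemma~\ref{lem:couple}(c), $\eta\lesssim1$ and $N/m\lesssim\sqrt N$, we get
\[ \frac{\E Q}{\sqrt{ND}}\geq\frac{\E\ip{x'}{y}^2}{\sqrt{ND}}-C(N\eta+\sqrt N). \]
For any $t>0$ we have $\ip{x'}{y}^2\geq2t\ip xy-2t\norm\delta\norm y-t^2$. By Lemma~\ref{lem:mask}, each $y_b$ is independent of $x$. Hence $\E\ip xy=\sum\E x_b\,\E y_b\geq N\tau/10$. Furthermore,
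\[ \frac{2t\norm\delta\norm y}{\sqrt{ND}}\leq\frac\kappa4\norm\delta^2+\frac{4t^2\norm y^2}{\kappa ND}. \]
Since $\E\norm y^2\lesssim N(1+\tau^2)\lesssim\sqrt{ND}$, the last term has mean at most $t^2/\sqrt{ND}$ for large $\kappa$. We conclude that
\[ \Gamma_1\geq\theta\,\frac{tN\tau/5-2t^2}{\sqrt{ND}}-C(N\eta+\sqrt N). \]
The choice $t=N\tau/20$ gives~\eqref{gap}. This fixes $\kappa$ and completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $\theta=1/2-\alpha$ and let $P_0$ be the law of the responses for $\Sigma=I_m$. Suppose that a mixture $P_1$ of alternatives can be coupled with $P_0$ so that the samples differ in more than $k$ rows with probability at most $\theta$. Given the data, draw the coupled null sample, and substitute it if at most $k$ rows differ. Under this $k$-contamination the average power is at most $\alpha+\theta=1/2$. It thus suffices to find such a mixture for each term of~\eqref{rate}.

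Let $0<a^2\leq1/2$. For $m\geq4$, put $q=\lfloor m/4\rfloor$. Let $O$ be the real $2q\times2q$ form of a Haar distributed unitary $q\times q$ matrix $U$. Take $\Sigma=I_m+\Delta$, where $\Delta$ is
\[ a\begin{bmatrix}0&O\\O^\top&0\end{bmatrix} \]
padded with zeros. Then $\tau^2=4qa^2\geq ma^2/2$.

Under $P_0$, the likelihood ratios of $I+\Delta$ and $I+\Delta'$ have inner product $\det(I-\Delta\Delta')^{-n/2}$. We use the Cauchy identity and the orthonormality of the Schur functions $\mathsf s_\pi$ on the unitary group \citep{Bump}. They give
\[ 1+\chi^2(P_1\,\|\,P_0)=\E|\det(I-a^2U)|^{-2n}\leq\sum_\pi\mathsf s_\pi(a^2,\ldots,a^2)^2=(1-a^4)^{-n^2}, \]
where $\pi$ runs over all partitions and $\mathsf s_\pi$ has $n$ arguments.

For $m=2,3$, take $\rho_{12}=\pm a$ with a fair sign and no other correlation. Again $\tau^2\geq ma^2/2$. Now $1+\chi^2=\{(1-a^2)^{-n}+(1+a^2)^{-n}\}/2$. This obeys the same bound, because $\binom{n+2j-1}{2j}\leq\binom{n^2+j-1}{j}$ for all $j$.

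In both cases the Kullback-Leibler divergence satisfies ${\rm KL}(P_1\,\|\,P_0)\leq2n^2a^4$.

For $a^2=\theta/n$, Pinsker's inequality gives a coupling under which the samples coincide with probability at least $1-\theta$. Here $\tau^2\geq\theta m/(2n)$.

Now let $k\geq1$ and $a^2=\theta k/n^{3/2}$. Since $P_0$ is a product over rows, the inequality of \citet{Marton} gives a coupling in which the mean number of differing rows is at most $\sqrt{n\,{\rm KL}/2}\leq\theta k$. By Markov's inequality, more than $k$ rows differ with probability at most $\theta$. Here $\tau^2\geq\theta km/(2n^{3/2})$.

Finally, let $k\geq1$ and let $\rho_{12}=\theta k/n$ be the only nonzero correlation. By Pinsker's inequality, the total variation distance for one row is at most $\rho_{12}$. Coupling the rows separately again gives at most $\theta k$ differing rows on average. Here $\tau^2=2\theta^2k^2/n^2$.

Each of the three values of $\tau^2$ is at least $\theta^2$ times the corresponding term of~\eqref{rate}, and the largest term is at least $r(n,m,k)/3$.
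\end{proof}

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2018)]{Acharya}
Acharya, J., Sun, Z., and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. {\em Advances in Neural Information Processing Systems}, 31.

\bibitem[Adamczak et~al.(2011)]{ALPT}
Adamczak, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. {\em Comptes Rendus Math\'ematique}, 349:195--200.

\bibitem[Bahmani(2021)]{Bahmani}
Bahmani, S. (2021). Nearly optimal robust mean estimation via empirical characteristic function. {\em Bernoulli}, 27:2139--2158.

\bibitem[Bilodeau and Duchesne(2000)]{Bilodeau}
Bilodeau, M. and Duchesne, P. (2000). Robust estimation of the SUR model. {\em Canadian Journal of Statistics}, 28:277--288.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.

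\bibitem[Breusch and Pagan(1980)]{BP}
Breusch, T.~S. and Pagan, A.~R. (1980). The Lagrange multiplier test and its applications to model specification in econometrics. {\em Review of Economic Studies}, 47:239--253.

\bibitem[Bump(2013)]{Bump}
Bump, D. (2013). {\em Lie Groups}. Springer, second edition.

\bibitem[Cai and Ma(2013)]{CaiMa}
Cai, T.~T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. {\em Bernoulli}, 19:2359--2388.

\bibitem[Canonne et~al.(2023)]{Canonne23}
Canonne, C.~L., Hopkins, S.~B., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. {\em IEEE Symposium on Foundations of Computer Science}.

\bibitem[Canonne et~al.(2020)]{Canonne20}
Canonne, C.~L., Kamath, G., McMillan, A., Ullman, J., and Zakynthinou, L. (2020). Private identity testing for high-dimensional distributions. {\em Advances in Neural Information Processing Systems}, 33.

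\bibitem[Diakonikolas and Kane(2021)]{DK}
Diakonikolas, I. and Kane, D.~M. (2021). The sample complexity of robust covariance testing. {\em Conference on Learning Theory}.

\bibitem[Hansen et~al.(2026)]{Hansen}
Hansen, P.~R., Ploberger, W., and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

\bibitem[Heritier and Ronchetti(1994)]{Heritier}
Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. {\em Journal of the American Statistical Association}, 89:897--904.

\bibitem[Lasry and Lions(1986)]{LasryLions}
Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. {\em Israel Journal of Mathematics}, 55:257--266.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.

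\bibitem[Leung and Drton(2018)]{LeungDrton}
Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. {\em Annals of Statistics}, 46:280--307.

\bibitem[Marton(1986)]{Marton}
Marton, K. (1986). A simple proof of the blowing-up lemma. {\em IEEE Transactions on Information Theory}, 32:445--446.

\bibitem[Narayanan(2022)]{Narayanan}
Narayanan, S. (2022). Private high-dimensional hypothesis testing. {\em Conference on Learning Theory}.

\bibitem[Peremans and Van~Aelst(2018)]{PVA}
Peremans, K. and Van~Aelst, S. (2018). Robust inference for seemingly unrelated regression models. {\em Journal of Multivariate Analysis}, 167:212--224. arXiv:1801.04716.

\bibitem[Plackett(1954)]{Plackett}
Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. {\em Biometrika}, 41:351--360.

\bibitem[Tropp(2015)]{Tropp}
Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. {\em Foundations and Trends in Machine Learning}, 8:1--230.

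\bibitem[Zellner(1962)]{Zellner}
Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. {\em Journal of the American Statistical Association}, 57:348--368.

\end{thebibliography}

\end{document}
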